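# On the smoothed sample complexity of the Shmoys–Swamy class of two-stage linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample average approximation (SAA) method for fractional two-stage stochastic set cover with $m$ sets, when the first-stage weights are multiplied by independent random factors in $[1,2]$ with densities at most $\phi$. Fix the inflation parameter $\lambda\ge2$, a relative accuracy $\kappa\le 1/200$ and confidence $0.9$. We show that the required sample size, in the worst case over nominal problems and densities, is $\min\{m,(\phi m)^{2/3}\}$ up to powers of $\log m$. The upper bound does not depend on the number of elements. The lower bound uses uniformly distributed factors and exponentially many elements. We also show that no distribution of small perturbations, even a correlated one, brings the worst-case exponent of $m$ below $1/2$.

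## 1 Introduction

We study the linear program

$$
\begin{aligned}
\operatorname*{Min}_{x\ge0,\ r\ge0}\quad&\sum_{S\in\mathfrak S}w^I_Sx_S+\sum_{A\subseteq U}p_A\sum_{S\in\mathfrak S}w^{II}_Sr_{A,S}\\
\text{s.t.}\quad&\sum_{S\ni e}(x_S+r_{A,S})\ge1,\qquad e\in A\subseteq U.
\end{aligned}\tag{1}
$$

The family $\mathfrak S$ consists of $m$ sets covering a universe $U$ of $n$ elements. Scenario $A$ occurs with probability $p_A$. A set $S$ costs $w^I_S>0$ before the scenario is known and $w^{II}_S\ge0$ afterwards. By duality, (1) amounts to minimizing

$$
f(x):=\langle w^I,x\rangle+\sum_Ap_AF_A(x)
$$

over $x\ge0$, where

$$
F_A(x):=\max_{\mu\ge0}\Big\{\sum_{e\in A}\mu_e\Big(1-\sum_{S\ni e}x_S\Big):\ \sum_{e\in S\cap A}\mu_e\le w_S^{II},\ S\in\mathfrak S\Big\}.\tag{2}
$$

We write $\mathsf{Opt}$ for the minimum and call $x$ *$\kappa$-optimal* if $f(x)\le(1+\kappa)\mathsf{Opt}$. The SAA method draws independent scenarios $A^1,\dots,A^N$ and solves

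$$
\operatorname*{Min}_{x\ge0}\ \hat f(x):=\langle w^I,x\rangle+\frac1N\sum_{i=1}^NF_{A^i}(x).\tag{3}
$$

Shmoys and Swamy [16] gave an approximation scheme for (1) whose running time is polynomial in an upper bound $\lambda\ge1$ on the ratios $w^{II}_S/w^I_S$. Nemirovski and Shapiro [14] proved that, with probability at least $1-\alpha$, all solutions of (3) are $\kappa$-optimal once

$$
N\ge O(1)\,m^2n^4\lambda^6\kappa^{-2}\big[m\log(mn\lambda/\kappa)+\log(1/\alpha)\big].\tag{4}
$$

Better estimates follow from the work of Swamy and Shmoys [18], of Charikar, Chekuri and Pál [5], and of Carmon, Livni and Yehudayoff [4]. All of them grow at least linearly with $m$.

For general convex stochastic programs, SAA does depend on the dimension [15], and linear growth is unavoidable [7, 8]. Burla and Livni [3] recently showed that this remains true when the SAA solution is unique. They point out that their example concerns worst-case problems, as opposed to generic ones.

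We ask how far (4) can be improved when the weights are generic. We use smoothed analysis [17], in the bounded density model of Beier and Vöcking [2]. An adversary chooses a *nominal problem*, with first-stage weights $\bar w_S>0$ and second-stage weights $w^{II}_S\le\lambda\bar w_S$. The actual first-stage weights are

$$
w^I_S=c_S\bar w_S,\qquad S\in\mathfrak S .
$$

The random vector $c$ is drawn once, independently of the sample, and is used in both (1) and (3). We call it *$\phi$-smooth* if its coordinates are independent, lie in $[1,2]$, and have densities bounded by $\phi$.

In section 2 we show that a $\phi$-smooth perturbation lowers the dependence on the dimensions to $(\phi m)^{2/3}$, up to logarithms. In section 3 we construct problems for which this cannot be improved. To our knowledge, neither a sublinear estimate for this class nor a lower bound that survives perturbations of constant relative size was known.

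Throughout, logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ are absolute.

## 2 Sample size estimates for perturbed weights

**Theorem 1** *Let $c$ be $\phi$-smooth, let $\beta\in(0,1)$, and put*

$$
D:=\min\Big\{m,\ \big[\phi m\beta^{-2}\log(3m/\beta)\big]^{2/3}\Big\}.
$$

*For every nominal problem, the following holds with probability at least $1-\beta$ over $c$. For all $\kappa\in(0,1]$, $\alpha\in(0,1)$ and*

$$
N\ge O(1)\,\lambda^2\kappa^{-2}D\log(2m/\alpha),\tag{5}
$$

*every optimal solution of (3) is $\kappa$-optimal with probability at least $1-\alpha$ over the sample.*

The perturbation can also be introduced on purpose. If the $c_S$ are uniform on $[1,1+\kappa]$, a $\kappa$-optimal solution of the perturbed problem is $3\kappa$-optimal for the nominal one.

The proof starts from an observation of Guigues, Juditsky and Nemirovski [8]: the optimal *value* of an SAA problem is accurate long before its solutions are. It follows that an SAA solution is nearly optimal for each half of the sample separately. Under perturbed weights the nearly optimal set of the first half is small, and the second half then estimates the objective uniformly on that set.

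We first normalize the problem. If the nominal optimal value is zero, then $x=0$ is the only solution of (1) and, almost surely, of (3). Otherwise we scale all weights so that the nominal optimal value is one. Then $1\le\mathsf{Opt}\le2$.

We use the variables $y_S=\bar w_Sx_S$ and put

$$
G_A(y):=F_A(x)-F_A(0),\qquad G:=\sum_Ap_AG_A,\qquad Y:=\{y\ge0:\|y\|_1\le3\}.
$$

By (2), $G_A$ is convex on $\mathbb R^m$ and its subgradients lie in $[-\lambda,0]^m$. In particular $-3\lambda\le G_A\le0$ on $Y$. The function

$$
V(b):=\min_{y\in Y}\big[\langle b,y\rangle+G(y)\big],\qquad b\in\mathbb R^m,
$$

is concave and $3$-Lipschitz for $\|\cdot\|_\infty$. Every $y\ge0$ with $f(y)\le3$ lies in $Y$. Hence an optimal solution $y^*$ lies in $Y$, and

$$
f(y)-\mathsf{Opt}=\langle c,y\rangle+G(y)-V(c).
$$

Let $\varepsilon$ be a vector of independent random signs, and let $\circ$ denote the coordinatewise product. For a positive vector $s$ define

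$$
\Delta(c,s):=V(c)-\mathbb E_\varepsilon V(c+s\circ\varepsilon)\ge0,\qquad \Gamma(s):=\Big(\sum_Ss_S^{-2}\Big)^{1/2}.
$$

**Lemma 1** *Fix $c\in[1,2]^m$, $s>0$ and $N\ge2$, and let $\gamma:=\lambda\sqrt{\log(2m/\alpha)/N}$. There is an absolute constant $C$ such that, if*

$$
C\gamma\big[1+\Gamma(s)(\Delta(c,s)+\gamma)\big]<\kappa\le1,\tag{6}
$$

*then with probability at least $1-\alpha$ all optimal solutions of (3) are $\kappa$-optimal.*

**Proof.** Split the sample into parts of sizes $N_1,N_2\ge N/3$. Let $\hat G_1,\hat G_2,\hat G$ be the averages of the $G_{A^i}$ over the two parts and over the whole sample. Define $V_j$ like $V$, with $\hat G_j$ in place of $G$.

Fix $b$ and let $y^b$ attain $V(b)$. By the optimality conditions there are $g_A\in\partial G_A(y^b)$ whose mean $\bar g$ satisfies $\langle b+\bar g,y-y^b\rangle\ge0$ on $Y$. If $\hat g$ is their average over part $j$, convexity gives

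$$
V_j(b)\ge\langle b,y^b\rangle+\hat G_j(y^b)-6\|\hat g-\bar g\|_\infty .
$$

Hoeffding's inequality yields $\mathbb E\|\hat g-\bar g\|_\infty=O(\gamma)$, so $\mathbb EV_j(b)\ge V(b)-O(\gamma)$.

Changing one scenario changes $V_j(b)$ by at most $3\lambda/N_j$, for every $b$. By the bounded differences inequality, each of the following four inequalities fails with probability at most $\alpha/5$:

$$
V_j(c)\ge V(c)-O(\gamma)\quad(j=1,2),\qquad \langle c,y^*\rangle+\hat G(y^*)\le V(c)+O(\gamma),\tag{7}
$$

$$
\mathbb E_\varepsilon V_1(c+s\circ\varepsilon)\ge V(c)-\Delta-O(\gamma).\tag{8}
$$

Call $y\in Y$ *competitive* if $\hat f(y)\le\hat f(y^*)$. The function $\hat G$ is a convex combination of $\hat G_1$ and $\hat G_2$ with weights at least $1/3$. Thus (7) implies that every competitive $y$ satisfies

$$
\langle c,y\rangle+\hat G_j(y)\le V(c)+C_1\gamma,\qquad j=1,2,\tag{9}
$$

for an absolute constant $C_1$.

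Let $T$ be the set of $y\in Y$ satisfying (9) for $j=1$. Both $T$ and the event (8) depend only on the first part of the sample. Condition on a first part for which (8) holds and $T\neq\emptyset$. Since

$$
V_1(c+s\circ\varepsilon)\le V(c)+C_1\gamma+\min_{y\in T}\langle s\circ\varepsilon,y\rangle,
$$

we obtain from (8) and the symmetry of $\varepsilon$ that

$$
\mathbb E_\varepsilon\max_{y\in T}\langle s\circ\varepsilon,y\rangle\le\Delta+O(\gamma).\tag{10}
$$

By the Cauchy–Schwarz inequality,

$$
|G_A(y)-G_A(y')|\le\lambda\|y-y'\|_1\le\lambda\Gamma\|s\circ(y-y')\|_2 .
$$

Let $\zeta$ and $\zeta'$ be standard Gaussian vectors. Gaussian symmetrization, the Sudakov–Fernique inequality and the contraction principle (see [19]) give, in this order,

$$
\begin{aligned}
\mathbb E\max_T(G-\hat G_2)&\le\frac{O(1)}{N_2}\,\mathbb E\max_{y\in T}\sum_{i\in\text{part }2}\zeta_iG_{A^i}(y)\\
&\le\frac{O(1)\lambda\Gamma}{\sqrt{N_2}}\,\mathbb E\max_{y\in T}\langle s\circ\zeta',y\rangle\\
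&\le\frac{O(1)\lambda\Gamma}{\sqrt{N_2}}\,\mathbb E\|\zeta'\|_\infty\;\mathbb E\max_{y\in T}\langle s\circ\varepsilon,y\rangle .
\end{aligned}
$$

By (10), this is $O(\gamma\Gamma(\Delta+\gamma))$. By bounded differences again, $\max_T(G-\hat G_2)$ exceeds its mean by at most $O(\gamma)$, except with probability $\alpha/5$. Combine this with (9) for $j=2$ and with (6). With probability at least $1-\alpha$, every competitive $y$ has $f(y)<\mathsf{Opt}+\kappa$.

Suppose that on this event an SAA solution $\hat y$ had $f(\hat y)>\mathsf{Opt}+\kappa$. The segment $[y^*,\hat y]$ would contain a point with $f=\mathsf{Opt}+\kappa\le3$. That point lies in $Y$ and is competitive by convexity, a contradiction. Since $\mathsf{Opt}\ge1$, the lemma follows. ∎

The next lemma shows that smooth weights absorb additional noise at little cost. For Gaussian fields, a comparison of this kind is used in the study of near-maxima [6].

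**Lemma 2** *Let $c$ be $\phi$-smooth and $\rho>0$. With probability at least $1-\beta$ there is $s>0$ such that*

$$
\Delta(c,s)\le5\rho,\qquad \Gamma(s)^2\le O(1)\,\rho^{-1}\phi m\beta^{-2}\log(3m/\beta).
$$

**Proof.** Put $\sigma:=1/(2\phi)$. Using quantile functions, write $c_S=\sigma u_S+R_S(u_S)$, where the $u_S$ are independent and uniform on $[-1,1]$. The density bound implies that $R_S$ is nondecreasing. Define $t>0$ by $\sigma t^2=\beta\rho$, and take

$$
s_S:=\tfrac2\pi\,\sigma t\sqrt{1-u_S^2}.
$$

Consider one coordinate and drop its index. Let $\omega$ be an independent uniform angle. By Archimedes' theorem, the point

$$
\big(u,\ \sqrt{1-u^2}\cos\omega,\ \sqrt{1-u^2}\sin\omega\big)
$$

is uniform on the unit sphere. Hence $v:=u+t\sqrt{1-u^2}\cos\omega$ has the same distribution as $\sqrt{1+t^2}\,u$. For any concave $\psi:\mathbb R\to\mathbb R$ we then have

$$
\mathbb E\psi(c+s\varepsilon)\ \ge\ \mathbb E\psi\big(R(u)+\sigma v\big)\ \ge\ \mathbb E\psi\big(R(u)+\sigma\sqrt{1+t^2}\,u\big).
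$$

The first inequality is Jensen's, since the mean of $\cos\omega$ given its sign is $\pm2/\pi$. The second is the rearrangement inequality [10]: among couplings of two given bounded random variables, a concave function of their sum has the smallest mean when both are nondecreasing functions of one variable.

Apply this comparison to $V$, one coordinate at a time. It gives

$$
\mathbb EV(c+s\circ\varepsilon)\ge\mathbb EV\big(c+\sigma(\sqrt{1+t^2}-1)u\big)\ge\mathbb EV(c)-\tfrac32\beta\rho .
$$

Since $\Delta\ge0$, Markov's inequality shows that $\Delta\le5\rho$ except with probability $\beta/3$.

Let $\tau:=\beta/(3m)$. Except with probability $\beta/3$, we have $1-|u_S|>\tau$ for all $S$. Moreover,

$$
\mathbb E\big[(1-u_S^2)^{-1};\ 1-|u_S|>\tau\big]\le\log(1/\tau).
$$

Except with a further probability $\beta/3$, therefore, $\sum_S(1-u_S^2)^{-1}\le(3m/\beta)\log(3m/\beta)$. It remains to note that

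$$
\Gamma^2=\frac{\pi^2\phi}{2\beta\rho}\sum_S(1-u_S^2)^{-1}.\qquad ∎
$$

**Proof of Theorem 1.** It suffices to find $s$ with $\Delta\le5D^{-1/2}$ and $\Gamma=O(D)$. The left side of (6) is then $O(\gamma\sqrt D+\gamma^2D)$, which is less than $\kappa$ under (5).

If $D=m$, take all $s_S=m^{-1/2}$ and use the Lipschitz property of $V$. Otherwise apply Lemma 2 with $\rho=D^{-1/2}$. ∎

## 3 Lower bounds on the sample size

Our main result is that the exponent $2/3$ is exact.

**Theorem 2** *There are absolute constants $\delta>0$ and $L_0$ with the following property. Let $\lambda\ge2$, $m\ge3$ and $N\ge L_0\lambda$. Assume one of the following.*

*(i) The $c_S$ are independent and uniform on $[1,1+1/\phi]$, where $\phi\ge1$, and*

$$
N\le\delta\lambda\,\frac{\min\{m,(\phi m)^{2/3}\}}{\log^3m}.\tag{11}
$$

*(ii) The vector $c$ has any prescribed distribution on $[1,1+\eta]^m$, where $0<\eta\le\delta$, and*

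$$
N\le\delta\lambda\,\frac{\min\{m,\sqrt m/\eta\}}{\log^2m}.\tag{12}
$$

*Then there is a nominal problem with $m$ sets, at most $2^m+m$ elements and $w^{II}\le\lambda\bar w$, depending on $N$ and on the distribution of $c$, for which the following holds. With probability at least $0.99$ over $c$ and the sample, every optimal solution $\hat x$ of (3) satisfies $f(\hat x)>1.005\,\mathsf{Opt}$.*

Part (i) matches Theorem 1 in both $m$ and $\phi$, up to powers of $\log m$. In particular, uniform perturbations of relative size below $m^{-1/2}$ give at most a polylogarithmic gain over the unperturbed worst case.

The obstacle is specific to SAA. Once the optimal value is known up to a constant factor, entropic mirror descent on $Y$ attains expected relative error $\kappa$ with $O(\lambda^2\kappa^{-2}\log m)$ scenarios [13].

We do not determine the exact dependence on $\lambda$ and $\kappa$, or the complexity when $n$ is polynomial in $m$. We also leave open whether some particular perturbation attains the exponent $1/2$ of part (ii).

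The example uses two known ideas. Following Feldman [7], a decision contains a codeword that is good for the sampled scenarios and bad for the others. Following Burla and Livni [3], another block of variables records the sample through small linear terms.

Two difficulties remain. The losses must be realized by covering constraints, which is done in Lemma 3. The perturbation must also be prevented from selecting a codeword for the wrong sample. For this we give each possible record exponentially many codewords, and Lemma 4 shows that the cheapest codewords of nearby records cost almost the same.

Put $L:=N/\lambda$, which we may assume to be large. Let $K$ be the power of two with $4L\le K<8L$, and let $d\ge64K$ be a power of two. Set

$$
B:=5\log_2d,\qquad k:=32dB .
$$

Divide the coordinates of $\mathbb R^k$ into $4d$ *bundles* $(j,\pm)$, $1\le j\le2d$. Each bundle has $B$ levels of eight coordinates. For $z\in[-1,1]^{2d}$, let $x(z)\in\mathbb R^k_+$ have the value

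$$
\frac{1\pm z_j}{4d}\,\pi_l,\qquad\text{where }\ \pi_l:=\frac{2^{-l}}{8(1-2^{-B})},
$$

in each coordinate of level $l$ of bundle $(j,\pm)$. Then $\|x(z)\|_1=1$.

Every affine function $\zeta_0+\langle\zeta,z\rangle$ equals $\langle a,x(z)\rangle$, where $a$ has the value $\zeta_0\pm2d\zeta_j$ on bundle $(j,\pm)$. We say that $a$ *represents* this function.

**Lemma 3** *For every $a\in[1/4,3/4]^k$ there is a random $e\in\{0,1\}^k$ with $\mathbb Ee=a$ such that, in every outcome,*

$$
|\langle e-a,x(z)\rangle|\le d^{-5}\quad\text{for all }z\in[-1,1]^{2d}.
$$

**Proof.** Numbers in $[0,1]$ can be rounded randomly to $\{0,1\}$ so that their means are preserved and their sum changes by less than one. Indeed, if $s_i$ are their partial sums and $\omega$ is uniform on $[0,1)$, take $\lfloor\omega+s_i\rfloor-\lfloor\omega+s_{i-1}\rfloor$. This is systematic sampling [11].

In each bundle we process the levels in order, starting with $r_0=0$. At level $l$, subtract $r_{l-1}/4$ from each of the eight entries of $a$ and round the results as above. Let $r_l$ be the change in their sum caused by the rounding.

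By induction $|r_l|<1$, so the numbers being rounded lie in $[0,1]$. Also $\mathbb Er_l=0$, so $\mathbb Ee=a$. The entries of $e-a$ at level $l$ sum to $r_l-2r_{l-1}$, and

$$
\Big|\sum_{l=1}^B\pi_l(r_l-2r_{l-1})\Big|=\pi_B|r_B|\le2^{-B}=d^{-5}.
$$

The factors $(1\pm z_j)/(4d)$ are nonnegative and sum to one, which gives the claim. ∎

For each $I\subseteq[K]:=\{1,\dots,K\}$, let $\mathcal C_I$ be a list of $J:=2^{d/64}$ uniform random vectors in $\{-1,1\}^d$. All these vectors are independent.

**Lemma 4** *Fix $I^*\subseteq[K]$ and a function $Z$ on $\{-1,1\}^d$ that changes by at most $\Lambda$ when one coordinate changes. With probability $1-O(1/d)$:*

*(a) $\langle v,v'\rangle\le d/2$ whenever $v$ and $v'$ come from different lists;*

*(b) $\min_{\mathcal C_I}Z\ge\min_{\mathcal C_{I^*}}Z-400\Lambda\,|I\triangle I^*|\log d$ for all $I$.*

**Proof.** There are at most $2^{d/16}$ pairs of vectors, and each violates (a) with probability at most $e^{-d/8}$.

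For (b), let $\tau$ be the smallest number such that $Z\le\tau$ on at least a fraction $d/J$ of the cube. Then $\min_{\mathcal C_{I^*}}Z\le\tau$ except with probability $e^{-d}$.

For integers $s\ge0$ put $W_s:=\{Z<\tau-s\Lambda\}$. These sets have density less than $d/J\le2^{-d/128}$, and $W_s$ contains $W_{s+1}$ together with all its neighbours.

By the edge isoperimetric inequality [9], at least $|W|\log_2(2^d/|W|)$ edges leave a nonempty subset $W$ of the cube. Each outside vertex meets at most $d$ of them. Hence $|W_s|\ge\frac{129}{128}|W_{s+1}|$, and $W_s$ has density at most $(d/J)e^{-s/129}$.

If $|I\triangle I^*|=j\ge1$, take $s=j\lceil387\log d\rceil$. The list $\mathcal C_I$ meets $W_s$ with probability at most $d^{1-3j}$. There are at most $d^j$ such sets $I$, and $\sum_{j\ge1}d^{1-2j}\le2/d$. ∎

We now define a random nominal problem. Take $K$ columns of a $d\times d$ Hadamard matrix, and multiply every row and every column by an independent random sign. Call the result $H$, its columns $H_i$, and their average $\bar H$. The columns are orthogonal and have squared norm $d$. Let $\theta$ be uniform on $[-d^{-2},d^{-2}]^d$. The matrix $H$, the vector $\theta$ and the lists are independent.

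Put $M:=2\sqrt{K\log d}$, and call $I\subseteq[K]$ *flat* if $\|H\mathbf 1_I\|_\infty\le M$. A *pure point with record $I$* is a point

$$
x\big(H\mathbf 1_I/M,\ v\big),\qquad I\text{ flat},\quad v\in\mathcal C_I .
$$

Let $X_i$ be the set of pure points whose record contains $i$, and let $Q_i$ be the convex cone that they generate.

Let $b_i$ represent the linear function

$$
(u,v)\mapsto\frac{\langle H_i-\bar H,u\rangle}{256d}+\langle\theta,v\rangle,
$$

and put $a_i:=\frac12\mathbf 1+b_i$. Then $\|b_i\|_\infty\le1/64$. At a pure point with record $I$ and codeword $v$,

$$
\langle b_i,x\rangle=\frac{\mathbf 1_I(i)-|I|/K}{256M}+\langle\theta,v\rangle.\tag{13}
$$

The universe is $U:=\{0,1\}^k$. There are $k$ *ordinary* sets $\{e:e_j=1\}$, each of nominal weight $1$. There is also the set $U$ itself, of nominal weight $2\lambda$. All second-stage weights equal $\lambda$. The scenarios are:

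- the empty set, with probability $1-2/\lambda$;
- $A_0:=\{\mathbf 1\}$, with probability $1/\lambda$;
- for each $i\in[K]$, with probability $1/(\lambda K)$,

$$
A_i:=\big\{e\in U:\ \langle e-a_i,x\rangle\ge-d^{-5}\ \text{ for all }x\in X_i\big\}.
$$

We regard the sample as a sequence of labels of these scenarios. The labels are independent of $H$, $\theta$ and the lists.

No optimal solution of (1) or (3) buys $U$ in the first stage, since it is cheaper in the second. We may therefore take $x\in\mathbb R^k_+$. In the second stage it is optimal to buy only $U$, so that

$$
F_{A_i}=\lambda\Phi_i,\qquad\Phi_i(x):=\max_{e\in A_i}\,(1-\langle e,x\rangle)_+ .
$$

Let $w$ be the vector of first-stage weights of the ordinary sets, and let $\nu_i$ count label $i$ in the sample. Then

$$
f=\langle w,\cdot\rangle+\Phi_0+\frac1K\sum_{i=1}^K\Phi_i,\qquad \hat f=\langle w,\cdot\rangle+\frac1L\sum_{i=0}^K\nu_i\Phi_i .\tag{14}
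$$

Distances below are taken in $\|\cdot\|_1$. For $i\in[K]$ we have

$$
\Phi_i(x)\le1-\langle a_i,x\rangle+d^{-5}\qquad(x\in X_i),\tag{15}
$$

$$
\Phi_i(x)\ge1-\langle a_i,x\rangle+\tfrac18\operatorname{dist}(x,Q_i)\qquad(x\ge0).\tag{16}
$$

Inequality (15) follows from the definition of $A_i$. For (16), duality provides $g$ with $\|g\|_\infty\le1$, $\langle g,\cdot\rangle\ge0$ on $Q_i$, and $-\langle g,x\rangle=\operatorname{dist}(x,Q_i)$. Apply Lemma 3 to $a_i+g/8$. The resulting $e$ always belongs to $A_i$. Hence $\Phi_i(x)\ge1-\mathbb E\langle e,x\rangle$, which is (16).

**Lemma 5** *There is an absolute constant $\delta_0\in(0,1/400]$ with the following property. Let*

$$
\eta\le\delta_0\min\Big\{1,\ \frac{\sqrt d}{L\log^{3/2}d}\Big\},\tag{17}
$$

*and fix $w\in[1,1+\eta]^k$. With probability $1-O(1/L)$ over the random problem and the sample, every minimizer $\hat x$ of $\hat f$ satisfies $f(\hat x)>1.005\,\mathsf{Opt}$.*

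**Proof.** Put

$$
q_0:=\nu_0/L,\qquad q:=\frac1L\sum_{i\ge1}\nu_i,\qquad I^*:=\{i\in[K]:\nu_i\ge1\}.
$$

By Chebyshev's inequality, $q_0,q\in[0.9,1.1]$ with probability $1-O(1/L)$. Condition on such a sequence of labels. Then $|I^*|\le K/2$. The vector

$$
h:=w-\mathbf 1-\frac1L\sum_{i\ge1}\nu_ib_i
$$

satisfies $\|h\|_\infty\le\eta+1.1/64\le1/50$.

*Step 1: among pure points, $h$ has an isolated minimizer with record $I^*$.*

Write $\langle w-\mathbf 1,x(u,v)\rangle=\text{const}+\langle\xi',u\rangle+\langle\xi'',v\rangle$. All entries of $\xi'$ and $\xi''$ are at most $\eta/(4d)$ in absolute value. By (13), at a pure point,

$$
\langle h,x\rangle=\text{const}+\sum_{i\in I}t_i+Z(v),\tag{18}
$$

where

$$
t_i:=\frac1M\Big[\langle\xi',H_i\rangle-\frac{\nu_i-qL/K}{256L}\Big],\qquad Z(v):=\langle\xi''-q\theta,v\rangle .
$$

Each of the events used in the rest of this step has probability $1-O(1/d)$.

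Hoeffding's inequality for the column signs shows that $I^*$ and $[K]$ are flat. For the row signs it shows that, for all $i$,

$$
|\langle\xi',H_i\rangle|\le2\sqrt{\log d}\,\|\xi'\|_2\le\delta_0/L .
$$

Since $1/9\le qL/K\le1/2$, the number $\nu_i-qL/K$ is at least $1/2$ on $I^*$ and at most $-1/9$ off $I^*$. Put $\mu:=1/(5000LM)$. For small $\delta_0$ we get

$$
t_i\le-2\mu\quad(i\in I^*),\qquad t_i\ge2\mu\quad(i\notin I^*).\tag{19}
$$

The function $Z$ is independent of the lists, so Lemma 4 applies with $\Lambda=\eta/(2d)+3d^{-2}$. By (17),

$$
400\Lambda\log d\le\frac{200\delta_0}{L\sqrt{d\log d}}+\frac{1200\log d}{d^2}\le\mu .
$$

The last inequality holds for small $\delta_0$ and large $d$, because $\mu\ge1/(1250L\sqrt{d\log d})$ and $L\le d$.

Let $v^*$ minimize $Z$ on $\mathcal C_{I^*}$, and let $x^*$ be the corresponding pure point. By (18), (19) and Lemma 4(b), every pure point $x$ with record $I\ne I^*$ has

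$$
\langle h,x-x^*\rangle\ge\mu|I\triangle I^*|\ge d^{-4}.
$$

For the remaining pure points we use the isolation argument of [12, 2]. Suppose that some $v\neq v^*$ in $\mathcal C_{I^*}$ has $Z(v)<Z(v^*)+d^{-4}$. Then, for some $j$, the minima of $Z$ over the words of $\mathcal C_{I^*}$ with $v_j=1$ and with $v_j=-1$ differ by less than $d^{-4}$. Given everything except $\theta_j$, this difference is a constant minus $2q\theta_j$. The event thus has probability at most $d^{-2}$ for each $j$, and at most $1/d$ in total.

We conclude that $\langle h,x-x^*\rangle\ge d^{-4}$ for all pure $x\ne x^*$. Let $P$ be the convex hull of the pure points. Its diameter is at most two, so

$$
\langle h,p-x^*\rangle\ge\tfrac12d^{-4}\|p-x^*\|_1\qquad(p\in P).\tag{20}
$$

*Step 2: all SAA solutions are close to $x^*$.*

Let $Q$ be the cone generated by $P$. It contains every $Q_i$. We have $\Phi_0(x)=(1-\|x\|_1)_+$, and

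$$
(1-q/2)\|x\|_1+q_0(1-\|x\|_1)_+\ge1-q/2+0.35\,\big|\|x\|_1-1\big| .
$$

Hence (14) and (16) give, for $x\ge0$,

$$
\hat f(x)\ge1+\frac q2+\langle h,x\rangle+0.35\,\big|\|x\|_1-1\big|+\frac q8\operatorname{dist}(x,Q).
$$

Writing a nearest point of $Q$ as a multiple of a point of $P$ shows that

$$
\operatorname{dist}(x,P)\le2\operatorname{dist}(x,Q)+\big|\|x\|_1-1\big|.
$$

Therefore

$$
\hat f(x)\ge1+q/2+\langle h,x\rangle+\tfrac1{20}\operatorname{dist}(x,P).
$$

On the other hand, $x^*\in X_i$ for every sampled $i\ge1$, so (15) gives

$$
\hat f(x^*)\le1+q/2+\langle h,x^*\rangle+2d^{-5}.
$$

Let $p\in P$ be nearest to $x$. Using (20), we obtain

$$
\begin{aligned}
\hat f(x)-\hat f(x^*)&\ge\langle h,p-x^*\rangle+\big(\tfrac1{20}-\tfrac1{50}\big)\|x-p\|_1-2d^{-5}\\
&\ge\tfrac12d^{-4}\|x-x^*\|_1-2d^{-5}.
\end{aligned}
$$

Thus every minimizer of $\hat f$ satisfies $\|\hat x-x^*\|_1\le4/d$.

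*Step 3: $x^*$ is a poor solution of the true problem.*

Let $i\notin I^*$. The vector representing $(u,v)\mapsto\frac12-\langle v^*,v\rangle/d$ has max-norm at most $5/2$. By Lemma 4(a) its inner product with any point of $Q_i$ is nonnegative, while its inner product with $x^*$ is $-1/2$. Hence $\operatorname{dist}(x^*,Q_i)\ge1/5$.

By (13), the average $K^{-1}\sum_i\langle a_i,x\rangle$ is within $1/d$ of $1/2$ at every pure point. At least half of the indices lie outside $I^*$, so (14) and (16) yield

$$
f(x^*)\ge\tfrac32+\tfrac1{80}-\tfrac1d .
$$

The function $f$ is $2$-Lipschitz for $\|\cdot\|_1$. By Step 2, $f(\hat x)\ge1.5125-9/d$.

A pure point with record $[K]$ lies in every $X_i$, and (15) gives

$$
\mathsf{Opt}\le\tfrac32+\eta+\tfrac2d\le1.5025+\tfrac2d .
$$

For large $d$, these bounds imply $f(\hat x)>1.005\,\mathsf{Opt}$. ∎

**Proof of Theorem 2.** Lemma 5 holds for every fixed $w\in[1,1+\eta]^k$. By averaging, for any distribution of $w$ on that cube there is one choice of $H$, $\theta$ and the lists for which its conclusion has probability $1-O(1/L)$ over $w$ and the sample. A problem with fewer than $m$ sets can be padded with singletons of new elements that belong to no scenario. It remains to choose the parameters.

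(i) Take

$$
d:=64K,\qquad \eta:=\frac{\delta_0\sqrt d}{L\log^{3/2}d},\qquad r:=\Big\lceil\frac{2\log k}{\phi\eta}\Big\rceil .
$$

Condition (17) holds for large $L$. Replace each ordinary set by $r$ copies. To make the copies distinct, give each a private element that belongs to no scenario.

In the first stage, optimal solutions of (1) and (3) use only the cheapest copy of each set. Both problems thus reduce to (14), with each $w_j$ equal to the minimum of $r$ independent uniform variables on $[1,1+1/\phi]$. Since

$$
\mathsf{Prob}\{w_j>1+\eta\}\le e^{-r\phi\eta}\le k^{-2},
$$

we have $w\in[1,1+\eta]^k$ except with probability $1/k$. Apply the averaging argument to the conditional distribution of $w$ on this event.

The number of sets is

$$
1+kr\le O(1)\big(L\log L+\phi^{-1}L^{3/2}\log^{7/2}L\big).
$$

By (11), this is at most $m$ when $\delta$ is small.

(ii) Let $d$ be the largest power of two for which $k=160d\log_2d<m$. Then $m/\log m=O(d)$. For small $\delta$, (12) implies both $d\ge512L>64K$ and (17). Assign the first $k$ coordinates of $c$ to the ordinary sets, and apply the averaging argument to their joint distribution.

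In both cases the exceptional probability is $O(1/L)$, which is below $0.01$ for $L\ge L_0$. ∎
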